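\documentclass[letterpaper,10pt,twocolumn,twoside,journal]{IEEEtran}

\usepackage{times,cite,amssymb,mathtools,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\square$}}

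\title{\LARGE \bf An Elementary Stability Proof for Data-Based
  Receding Horizon Control of Linear Network Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Allibhoy and Cort\'es that
  distributed data-based predictive control stabilizes a linear
  network when the solver tolerance is small enough. The hypotheses
  are theirs: a controllable system without state or input bounds,
  noise-free persistently exciting data, a quadratic cost with
  positive semidefinite state weight and positive definite input
  weight, and a zero terminal constraint that can always be met. An
  unstable eigenvector of the exact closed loop would make its optimal
  trajectory a multiple of its own time shift, which the terminal
  constraint forbids. One summation then accounts for the solver error
  and yields an explicit tolerance. The proof uses only linear algebra
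  and needs no Lyapunov function, Riccati equation, or input-to-state
  stability theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{redictive} controllers can be built from recorded
trajectories in place of a model. This is attractive for large
networks, where a model may be unavailable and each agent observes
only its own neighborhood. The agents then compute their inputs with
an iterative distributed solver, which they have to stop before it
converges. A useful stability guarantee must therefore allow for both
local data and inexact optimization. Allibhoy and
Cort\'es~\cite[Theorem~V.2]{AC} gave such a guarantee for linear
networks. Our goal here is to derive it from first principles, by a
simpler argument.

\paragraph*{Literature Review}
Stabilization by means of a zero terminal constraint is
classical~\cite{Kleinman,KP}. The usual analysis shifts the optimal
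trajectory by one step to show that the optimal cost is a Lyapunov
function~\cite{KG,Mayne}. When the state weight is singular, this cost
need be neither positive definite nor strictly decreasing, and more
work is required. De Nicolao and Strada~\cite{DS} showed that uniform
controllability suffices for exponential stability of the exact
scheme, even for time-varying systems. On the data-based side, the
fundamental lemma~\cite{Willems,vW} underlies the predictive
controllers of~\cite{DeePC,Berberich21}. A streamlined analysis of
centralized schemes appears in~\cite{Berberich22}. It adds to the
optimal cost a second Lyapunov function obtained from detectability,
and proves practical stability of a multi-step implementation under
input disturbances.

The closest work is~\cite{AC}, which contains the only proof of the
network theorem that we know of. That proof also views the solver
error as an input disturbance. It invokes differentiability of the
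optimal cost~\cite{BBM}, an input-to-state stability (ISS)
theorem~\cite{JM} extended to unstable plants, exponential stability
of the exact scheme~\cite{Mayne}, and a linear gain extracted from a
proof in~\cite{JW}. Two inductions then give convergence and Lyapunov
stability.

\paragraph*{Statement of Contributions}
We prove~\cite[Theorem~V.2]{AC} under its original hypotheses, which
are recalled in Section~\ref{sec:problem} and
Assumption~\ref{a:main}.\footnote{We write $[a,b]$ for the integers
  from $a$ to $b$, $\col$ for vertical stacking, and $\norm{\cdot}$
  for the Euclidean norm and its induced matrix norm. The superscripts
  $\herm$ and $\dagger$ denote conjugate transpose and pseudoinverse,
  and $\norm{x}_Q^2=x^\herm Qx$. Finite signals are identified with
  their stacked samples. The shift $\sigma$ acts by
  $(\sigma w)(k)=w(k+1)$. For $w$ defined on $[0,T_d-1]$, the Hankel
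  matrix $\Hc_\tau(w)$ has columns $\col(w(t),\dots,w(t+\tau-1))$,
  $t\in[0,T_d-\tau]$. A matrix is Schur if all its eigenvalues have
  modulus less than one.} Two short steps replace the four imported
results and the two inductions. The first shows that the exact
closed-loop matrix is Schur, using only that optimal trajectories are
unique and end at zero. It treats singular and nonsingular state
weights alike. The second sums the variation of constants formula to
bound $\sum_t\norm{x(t)}$, which gives stability and convergence
together, with an explicit tolerance. We also prove the facts about
data that are needed, including the fundamental lemma, so no result
of~\cite{AC} is assumed.

The conclusion of the first step is known~\cite{DS}, and shifting a
trajectory and testing on an eigenvector are both familiar devices.
The simplification comes from combining them with uniqueness of the
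optimizer. We have not seen this done for receding horizon control,
though it is close in spirit to the variational proofs that optimal
linear predictors are minimum phase~\cite{VTK}. The second step is the
textbook small-gain argument in $\ell^1$~\cite{DV}.

\section{Preliminaries}\label{sec:prelim}

We use the Hautus test~\cite{Hautus}: $(A,B)$ is controllable if and
only if no left eigenvector of $A$ annihilates $B$. In particular,
controllability implies that $[A\;\,B]$ has full row rank. A signal $w$
is \emph{persistently exciting of order} $\tau$ when $\Hc_\tau(w)$ has
full row rank.

The next result is used without proof in~\cite{AC}. For completeness
we include the known argument based on the characteristic polynomial,
cf.~\cite{vW,Berberich23}.

\begin{lemma}\longthmtitle{Fundamental
    Lemma~\cite{Willems}}\label{lem:fundamental}
  Let $w^d=\col(u^d,x^d)$ be a trajectory on $[0,T_d-1]$ of a
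  controllable system $\sigma x=Ax+Bu$ with $n$ states and $m$ inputs.
  If $u^d$ is persistently exciting of order $n+\tau$, with
  $\tau\ge1$, then the image of $\Hc_\tau(w^d)$ is the set of
  trajectories of length $\tau$.
\end{lemma}
\begin{proof}
  The columns are trajectories, and a trajectory is a linear function
  of its initial state and inputs. It thus suffices to show that the
  vectors $\col(x^d(t),u^d(t),\dots,u^d(t+\tau-1))$ span
  $\real^{n+m\tau}$. Let the row $(\zeta,\eta_0,\dots,\eta_{\tau-1})$
  annihilate them. With $\eta(z)=\sum_k\eta_kz^k$, this reads
  $\zeta x^d+\eta(\sigma)u^d=0$ on $[0,T_d-\tau]$. Apply
  $\chi(\sigma)$, where $\chi(z)=\det(zI-A)$. Since
  $(\sigma I-A)x^d=Bu^d$, we get $q(\sigma)u^d=0$ on
  $[0,T_d-\tau-n]$, where
  \[
    q(z)=\zeta\adj(zI-A)B+\chi(z)\eta(z).
  \]
  As $\deg q<n+\tau$, persistence of excitation gives $q=0$. Dividing
  by $\chi$ yields $\eta(z)+\sum_{k\ge0}\zeta A^kBz^{-k-1}=0$ for
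  large $|z|$. Hence $\eta=0$ and all $\zeta A^kB=0$, so $\zeta=0$ by
  controllability.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

We adopt the setting of~\cite{AC}. The agents are the nodes
$\Vc=[1,N]$ of an undirected graph, and $\Nc_i$ is the set of
neighbors of $i$. Agent $i$ has state $x_i\in\real^{n_i}$ and input
$u_i\in\real^{m_i}$, with $m_i=0$ if it is not actuated, and obeys
\begin{equation}\label{eq:dynamics}
  x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\Nc_i}A_{ij}x_j(t)+B_iu_i(t).
\end{equation}
Stacking these equations gives $\sigma x=Ax+Bu$, with $x\in\real^n$
and $u\in\real^m$. Fix a horizon $T\ge1$ and block diagonal weights
$Q\succeq0$ and $R\succ0$, with one block per agent. The regulation
problem from the state $\xi$ is
\begin{equation}\label{eq:lqr}
  \begin{aligned}
    &\underset{u,x}{\text{minimize}} &&
    J=\sum_{k=0}^{T-1}\big(\norm{x(k)}_Q^2+\norm{u(k)}_R^2\big)\\
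    &\text{subject to} && \sigma x=Ax+Bu\ \text{ on }[0,T-1],\\
    &&& x(0)=\xi,\quad x(T)=0.
  \end{aligned}
\end{equation}
The agents do not know $A$ or $B$. For a signal $w=\col(u,x)$, let
$w_i=\col(u_i,x_{\Nc_i},x_i)$ be the part visible to agent $i$, where
$x_{\Nc_i}$ stacks the states of its neighbors. One trajectory $w^d$
of~\eqref{eq:dynamics} has been recorded on $[0,T_d-1]$, and agent $i$
holds $w_i^d$.

\begin{remark}\longthmtitle{Form of the Objective}
  The squares are missing from the display~\cite[(2)]{AC}. They are
  intended: the problem is called a Linear Quadratic Regulator there,
  its optimizer is asserted to be unique, and the squares appear
  in~\cite[(5)]{AC}. They are also needed. Without them, for $A=B=R=1$,
  $Q=0$ and $T=2$, the input $(0,-\xi)$ is optimal, and a controller
  that selects it never moves the state. \oprocend
\end{remark}

\section{Data-Based Form of the Optimization}\label{sec:data}

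Here we express~\eqref{eq:lqr} in terms of the local data. Fix
$T_\ini\ge1$ and let $\tau=T_\ini+T+1$. The following result
is~\cite[Propositions~IV.1 and~IV.2]{AC}. Its proof follows the same
plan, shortened by the Hautus test.

\begin{proposition}\longthmtitle{Local Description of
    Trajectories}\label{prop:data}
  Let $(A,B)$ be controllable and suppose that one of the following
  holds:
  \begin{enumerate}
  \item[(a)] $u^d$ is persistently exciting of order $n+\tau$;
  \item[(b)] for every $i\in\Vc$, $\col(u_i^d,x^d_{\Nc_i})$ is
    persistently exciting of order $n_i+\tau$.
  \end{enumerate}
  Then a signal $w$ of length $\tau$ is a trajectory
  of~\eqref{eq:dynamics} if and only if each $w_i$ lies in the image
  of $\Hc_\tau(w_i^d)$.
\end{proposition}
\begin{proof}
  The $i$th equation in~\eqref{eq:dynamics} is linear, involves only
  $w_i$, and holds for every column of $\Hc_\tau(w_i^d)$. This proves
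  sufficiency. For necessity under~(a), apply
  Lemma~\ref{lem:fundamental} and keep the rows visible to agent $i$.
  Under~(b), apply the lemma to the $i$th equation, with state $x_i$
  and input $\col(u_i,x_{\Nc_i})$. This system is controllable: a left
  eigenvector of $A_{ii}$ annihilating $B_i$ and all $A_{ij}$,
  $j\in\Nc_i$, would extend by zeros to a left eigenvector of $A$
  annihilating $B$.
\end{proof}

A \emph{history} is a trajectory $w^\ini=\col(u^\ini,x^\ini)$ on
$[-T_\ini,-1]$. It \emph{leads to} the state
$\xi=Ax^\ini(-1)+Bu^\ini(-1)$. Given a history, the agents consider
the problem~\cite[(4)]{AC}, posed over signals $w=\col(u,x)$ on
$[-T_\ini,T]$:
\begin{equation}\label{eq:dlqr}
  \begin{aligned}
    &\underset{g_1,\dots,g_N,\,w}{\text{minimize}} && J\\
    &\text{subject to} && \Hc_\tau(w_i^d)g_i=w_i,\quad i\in\Vc,\\
    &&& w=w^\ini\text{ on }[-T_\ini,-1],\quad x(T)=0.
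  \end{aligned}
\end{equation}
Under the hypotheses of Proposition~\ref{prop:data}, the feasible
signals $w$ are exactly the continuations of the history by a
trajectory from $x(0)=\xi$ to $x(T)=0$. The last input $u(T)$ is free
and does not enter $J$. Disregarding it, \eqref{eq:lqr}
and~\eqref{eq:dlqr} have the same feasible trajectories on $[0,T]$ and
the same cost, hence the same optimal trajectories.

\section{Stability of the Predictive Controller}\label{sec:stability}

Algorithm~\ref{alg:dmpc} is the controller of~\cite{AC}. The solver is
arbitrary, and its output need not be feasible or depend continuously
on the history. If the loop ends, the input is zero from then on.

\begin{algorithm}[h]
  \caption{Predictive Control with Tolerance
    $\delta$~\cite{AC}}\label{alg:dmpc}
  \begin{algorithmic}[1]
    \State Set $t=0$.
    \While{$x(t)\ne0$}
    \State Take as history the samples on $[t-T_\ini,t-1]$.
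    \State Run a distributed solver on~\eqref{eq:dlqr} until its input
    sequence $\hat u$ satisfies
    $\norm{\hat u-u^*}\le\delta\min\{1,\norm{x(t-1)}\}$ for an optimal
    input sequence $u^*$.\label{step:opt}
    \State Apply $u(t)=\hat u(0)$ and increase $t$ by one.
    \EndWhile
  \end{algorithmic}
\end{algorithm}

Our standing hypothesis is~\cite[Assumption~V.1]{AC}.

\begin{assumption}\label{a:main}
  The hypotheses of Proposition~\ref{prop:data} hold,
  and~\eqref{eq:dlqr} is feasible for every history.
\end{assumption}

Since $[A\;\,B]$ is onto, every state has a predecessor. Going back
$T_\ini$ steps, we find a history leading to any given
$\xi\in\real^n$. By Section~\ref{sec:data}, Assumption~\ref{a:main}
therefore makes~\eqref{eq:lqr} feasible for every $\xi$.

\subsection{Closed Loop with Exact Optimization}

A \emph{plan from} $\xi\in\complex^n$ is a complex solution
$p=\col(u,x)$ of $\sigma x=Ax+Bu$ on $k\ge0$ with $x(0)=\xi$ and
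$p(k)=0$ for $k\ge T$. The real plans are the feasible points
of~\eqref{eq:lqr}, extended by zero. If $p$ is a plan, then so is
$\sigma p$, and
\begin{equation}\label{eq:shift}
  J(\sigma p)\le J(p),\qquad \sigma^Tp=0,
\end{equation}
because shifting simply discards the first sample.

\begin{proposition}\longthmtitle{Exact Feedback is Linear and
    Stabilizing}\label{prop:schur}
  Under Assumption~\ref{a:main}, there is a unique plan $p_\xi$ of
  least cost from each $\xi\in\complex^n$. Its first input is $K\xi$
  for a fixed real matrix $K$, and $F=A+BK$ is Schur.
\end{proposition}
\begin{proof}
  Uniqueness and linearity follow from least squares. Identify a plan
  with its first $T$ samples, so that $J(p)=\norm{p}_W^2$ with
  $W=\blkdiag(R,Q,\dots,R,Q)$. The constraints are real, linear and
  always solvable. Hence the plans from $\xi$ are the vectors
  $L\xi+Za$, where $L$ and $Z$ are real and the columns of $Z$ form a
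  (possibly empty) basis of the plans from $0$. A plan from $0$ with
  zero cost has zero input, and so vanishes. Thus $Z^\trans WZ\succ0$,
  and the unique minimizer is
  $a=-(Z^\trans WZ)^{-1}Z^\trans WL\xi$.

  Now suppose that $F\xi=\lambda\xi$ with $|\lambda|\ge1$. The plan
  $\sigma p_\xi$ starts from $F\xi$, so $\lambda^{-1}\sigma p_\xi$ is
  a plan from $\xi$. By~\eqref{eq:shift}, it costs no more than
  $p_\xi$. Uniqueness gives $p_\xi=\lambda^{-1}\sigma p_\xi$, and
  iterating,
  \[
    p_\xi=\lambda^{-T}\sigma^Tp_\xi=0 .
  \]
  Hence $\xi=0$, and $\lambda$ is not an eigenvalue.
\end{proof}

\subsection{Closed Loop with Inexact Optimization}

The powers of a Schur matrix decay geometrically, so
\[
  c=\sum_{k\ge0}\norm{F^k},\qquad \gamma=\sum_{k\ge0}\norm{F^kB}
\]
are finite, and $\gamma\ge\norm{B}>0$. Step~\ref{step:opt} refers to
the previous state, so in general the initial condition of the closed
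loop includes $x(-1)$. In~\cite{AC}, the controller is written as a
function $\phi_\delta$ of the current state alone. The main result
covers both descriptions.

\begin{theorem}\longthmtitle{Stability under Inexact
    Optimization}\label{thm:main}
  Let Assumption~\ref{a:main} hold and let
  $0<\delta<\delta^*:=1/\gamma$. Every execution of
  Algorithm~\ref{alg:dmpc}, from every history, satisfies
  \begin{equation}\label{eq:bound}
    \sum_{t\ge0}\norm{x(t)}\le
    \frac{c\norm{x(0)}+\gamma\delta\norm{x(-1)}}{1-\gamma\delta},
  \end{equation}
  and the origin of the closed loop is globally asymptotically stable.
  If the applied input is a function $\phi_\delta$ of the current
  state, then the origin is globally asymptotically stable for
  $x(t+1)=Ax(t)+B\phi_\delta(x(t))$.
\end{theorem}
\begin{proof}
  The history at time $t$ leads to $x(t)$, so $u^*(0)=Kx(t)$ by
  Section~\ref{sec:data} and Proposition~\ref{prop:schur}. With
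  $v(t)=u(t)-Kx(t)$, Step~\ref{step:opt} gives
  \begin{equation}\label{eq:loop}
    x(t+1)=Fx(t)+Bv(t),\quad \norm{v(t)}\le\delta\norm{x(t-1)}.
  \end{equation}
  This remains true, with $v(t)=0$, if the loop has ended. Take norms
  in
  \[
    x(t)=F^tx(0)+\sum_{k=0}^{t-1}F^{t-1-k}Bv(k)
  \]
  and sum over $t\in[0,\ell]$. For
  $s_\ell=\sum_{t=0}^{\ell}\norm{x(t)}$, we obtain
  \begin{align*}
    s_\ell&\le c\norm{x(0)}+\gamma\sum_{k=0}^{\ell-1}\norm{v(k)}\\
    &\le c\norm{x(0)}+\gamma\delta\big(\norm{x(-1)}+s_\ell\big).
  \end{align*}
  Solving for $s_\ell$ and letting $\ell\to\infty$
  proves~\eqref{eq:bound}. The series converges, so $x(t)\to0$. Each
  of its terms is at most the right-hand side of~\eqref{eq:bound},
  which gives Lyapunov stability.

  If $u(t)=\phi_\delta(x(t))$, the trajectory depends only on $x(0)$.
  We may then choose a history with
  $\col(x(-1),u(-1))=[A\;\,B]^\dagger x(0)$, for which the right-hand
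  side of~\eqref{eq:bound} is at most a constant times $\norm{x(0)}$.
\end{proof}

This completes the proof of~\cite[Theorem~V.2]{AC}. We end with three
observations that it does not depend on.

\begin{remark}\longthmtitle{Singular State Weights}
  The proof in~\cite{AC} uses a decrease of the optimal cost by
  $\alpha\norm{x}^2$, with $\alpha>0$, along the exact closed loop.
  This can fail for the semidefinite weights that the theorem allows:
  if $A=Q=0$ and $B=R=1$, the optimal cost is identically zero.
  Proposition~\ref{prop:schur} needs only the non-strict inequality
  in~\eqref{eq:shift}, so it applies to every $Q\succeq0$, with no
  detectability or invertibility condition. \oprocend
\end{remark}

\begin{remark}\longthmtitle{Exponential Convergence}
  Given $\delta<\delta^*$, choose $r<1$ above the spectral radius of
  $F$ and so close to $1$ that $\delta\sum_kr^{-k-2}\norm{F^kB}<1$.
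  The signal $r^{-t}x(t)$ satisfies~\eqref{eq:loop} with $F/r$,
  $\delta/r^2$ and $r^{-t-1}v(t)$ in place of $F$, $\delta$ and
  $v(t)$. The same summation then gives
  $\norm{x(t)}\le Cr^t(\norm{x(0)}+\norm{x(-1)})$, with $C$
  independent of the execution. \oprocend
\end{remark}

\begin{remark}\longthmtitle{Size of the Tolerance}
  Expressing $\delta^*$ through the data is listed as future work
  in~\cite{AC}. Each term of $\gamma$ can be found from exact
  solutions of~\eqref{eq:dlqr}. Start with the history that is zero
  except that $u^\ini(-1)$ is the $j$th unit vector, and repeatedly
  solve~\eqref{eq:dlqr}, updating the history with the optimal sample
  at time $0$. The successive optimal states at time $0$ are the $j$th
  columns of $B,FB,F^2B,\dots$

  The threshold $1/\gamma$ cannot be raised in general. For $A=B=R=1$
  and $Q=0$, we have $K=-1/T$ and $\gamma=T$. If $\delta=1/T$,
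  Step~\ref{step:opt} allows the solver to replace $u^*(0)$ by $0$
  along any constant trajectory with $0<x\le1$, which then never
  converges to the origin. \oprocend
\end{remark}

\section{Conclusions and Future Work}

We have reproved the stability theorem of~\cite{AC}, under its
original hypotheses, with one eigenvector argument and one summation.
The proof also provides an explicit tolerance and exponential
convergence. It relies on the optimal trajectory being linear in the
initial state and on the data being exact, so it does not cover state
or input bounds or measurement noise. It would be of interest to
extend the argument to noisy data, and to bound $\gamma$ using only
the information held by each agent.

\end{document}
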